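\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}\ }{\hfill$\blacksquare$\medskip}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\textbf{Memory horizon and parallel gain of large time-delay reservoir arrays in the partially linearized model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what a large parallel array of time-delay reservoirs remembers. We use the partially linearized model of Grigoryeva, Henriques, Larger, and Ortega, with independent multidimensional inputs and uniform random masks. The number $N$ of neurons tends to infinity, while the number of reservoirs and their stable, nondegenerate parameters stay fixed. First, we show that the ridge readout asymptotically reproduces one region of the lag-frequency plane and nothing outside it. The boundary of this region is given by an obstacle problem for Green potentials, and the ridge constant $\lambda\in[0,1]$ may depend on $N$. Second, the boundary is a concave function of the composition of the array. For randomly drawn parameters and two standard families of tasks, splitting the neurons among more reservoirs therefore never lowers the mean limiting capacity. Finally, when $\log(N/\lambda)=o(N)$, the number of lags recalled with a prescribed accuracy is asymptotic to a constant times $\log(N/\lambda)$. The supremum of this constant is $1/4$ for one reservoir and $\Gamma(1/4)^4/(8\pi^3)=0.6966\ldots$ for arrays. Two reservoirs with feedbacks of opposite signs suffice to approach the latter value.
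\end{abstract}

\section{Introduction}

In {\bf reservoir computing}, a signal drives a fixed dynamical system and only an affine readout of the state is trained. A {\bf time-delay reservoir (TDR)} obtains this state by sampling one nonlinear node with delayed feedback, which makes it well suited to electronic and optical hardware \cite{Appeltant,Larger}. Its performance is commonly measured by {\bf memory capacities} \cite{Jaeger,Dambre}, and it depends strongly on the parameters of the node.

One remedy for this dependence is to feed the same signal to a {\bf parallel array} of TDRs with different parameters \cite{Ortin,GHLO14}. Grigoryeva, Henriques, Larger, and Ortega \cite{GHLO16} extended their approximating model \cite{GHLO15} to such arrays and to multidimensional inputs. The model is linear in the delayed feedback and polynomial in the input. Evaluating its capacity numerically, they found that arrays perform better on average than a single reservoir with the same number of neurons, and that their performance is less dispersed. In one experiment the clearest improvement came from passing from one reservoir to two. These observations raise a question: {\it how much memory can be gained by splitting a given number of neurons into parallel reservoirs, and how many reservoirs does that take?}

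The available theory does not answer it. Without regularization, the total capacity of a linear reservoir is the rank of its controllability matrix \cite{GGO}, which does not distinguish between generic architectures of equal size. For scalar inputs the unregularized memory curve is also independent of a generic mask \cite{BGO}. With regularization, the formulas of \cite{GHLO16} and the master memory function of K\"oster, Yanchuk, and L\"udge \cite{KYL} involve the inverse of an ill-conditioned $N\times N$ matrix that depends on the mask, and they have to be evaluated numerically. The link between memory and the spectrum of a TDR is explored numerically in \cite{KYL2}. The asymptotic results of \cite{Couillet} concern linear networks with internal noise. A quantitative analysis of TDR memory in terms of the system parameters is listed as an open direction in \cite{Clabaut}.

We answer the question for the model of \cite{GHLO16}, under hypotheses {\bf (H1)}--{\bf (H4)} below. In particular, the number $p$ of reservoirs is fixed and each of them is large.
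\begin{description}
\item[(i)] We identify a {\bf memory horizon} $\Lambda(\omega)$. At frequency $\omega$ the array reproduces the rescaled lags below $\Lambda(\omega)$ and loses those above it (Theorem~\ref{main}). The statement is uniform over tasks. It covers fixed $\lambda>0$, exponentially small $\lambda$, and $\lambda=0$, for every input dimension and Taylor order.
\item[(ii)] We deduce the limiting memory curve, and the limiting capacities of long-lag versions of the quadratic tasks used in \cite{GHLO16} (Corollary~\ref{tasks}). They do not depend on the realization of the mask.
\item[(iii)] We prove asymptotic counterparts of the {\bf robustness properties} observed in \cite{GHLO16}. With random parameters, the mean limiting capacity for those tasks is nondecreasing in $p$ and its variance is $O(1/p)$ (Theorem~\ref{robust}).
\item[(iv)] When $\log(N/\lambda)=o(N)$, we compute the {\bf parallel gain}. The best depth of recall of an array exceeds that of a single reservoir by the factor $\Gamma(1/4)^4/(2\pi^3)=2.786\ldots$, and allowing more than two reservoirs does not increase this factor (Theorem~\ref{gain}).
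\end{description}
We make no claim about the unapproximated nonlinear reservoir, about finite training samples, or about arrays of many short reservoirs.

Several of our tools come from approximation theory. Condenser problems govern the widths of classes of analytic functions \cite{FM} and the singular values of Pick matrices \cite{BT}. Constrained equilibrium measures were introduced by Rakhmanov \cite{Rakhmanov} and have been applied to scalar rational functions on discrete sets in \cite{BG,BGV}. The sum of Poisson kernels that appears for $\lambda=0$ is familiar from the theory of rational orthonormal bases \cite{NHG}, and selection by maximal volume is a standard device \cite{GT}. The additional difficulty here is that the interpolation conditions are vector valued, and that their directions depend polynomially on a mask with few free entries. Lemma~\ref{masks} and Proposition~\ref{decay} deal with this point.

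Section~\ref{prelim} describes the model and the hypotheses. Section~\ref{core} contains points {\bf (i)} and {\bf (ii)}, and Section~\ref{parallel} contains points {\bf (iii)} and {\bf (iv)}.

\section{Notation and preliminaries}\label{prelim}

\subsection{Notation}

The open unit disc and the unit circle are denoted by $\D$ and $\T$. We write $|\cdot|$ for the Euclidean norm. The Hardy space $H^2$ consists of the functions $y(\zeta)=\sum_{k\ge0}y_k\zeta^k$ with $y_k\in\mathbb C^D$ and $\|y\|^2:=\sum|y_k|^2<\infty$. They satisfy $|y(\zeta)|\le\|y\|(1-|\zeta|^2)^{-1/2}$. The Green function of $\D$, the Green potential of a measure $\nu$, and the Poisson kernel are
\[
\cG(\zeta,\mu):=\log\left|\frac{1-\bar\mu\zeta}{\zeta-\mu}\right|,\qquad
G\nu:=\int\cG(\cdot,\mu)\,d\nu(\mu),\qquad
\cP(\mu,\omega):=\frac{1-|\mu|^2}{|e^{i\omega}-\mu|^2}.
\]
The symbols $C$ and $c$ stand for positive constants that do not depend on $N$ and may change from line to line. We use basic facts about subharmonic functions as in \cite{Ransford}.

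\subsection{The general setup for parallel TDR arrays}

\noindent{\bf The approximating model.} An array consists of $p$ reservoirs. The $j$th one has $N_j$ neurons, a separation $d_j>0$ between neurons, and a nonlinear kernel $f^{(j)}(x,I)$ operated near an equilibrium $x^{(j)}_*$. Set
\[
N:=\sum_jN_j,\qquad a_j:=\frac1{1+d_j},\qquad \alpha_j:=\partial_xf^{(j)}(x_*^{(j)},0),\qquad \Phi_j:=(1-a_j)\alpha_j .
\]
The input is ${\bf z}(t)\in\mathbb R^n$. Neuron $i$ receives ${\bf c}_i^\top{\bf z}(t)$, where ${\bf c}_i$ is the $i$th row of the mask of its reservoir. The model of \cite{GHLO16} expands the kernel to first order in $x$ and to order $R\ge1$ in $I$, without mixed terms.

There are $D:=\binom{n+R}{n}-1$ monomials of degrees $1,\dots,R$ in ${\bf z}(t)$. Let $\psi(t)\in\mathbb R^D$ be the vector obtained by centering and whitening them. Dropping the index $j$, the mean-adjusted model is
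\begin{equation}\label{model}
x_i(t)=a\,x_{i-1}(t)+\Phi\,x_i(t-1)+b_i^\top\psi(t),\quad 1\le i\le N_j,\qquad x_0(t):=x_{N_j}(t-1).
\end{equation}
Here $b_i=b({\bf c}_i)$, and $b({\bf c})^\top\psi(t)$ is the centered version of $(1-a)\sum_{r=1}^R\partial_I^rf(x_*,0)({\bf c}^\top{\bf z}(t))^r/r!$. Solving (\ref{model}) for the new layer gives ${\bf x}^{(j)}(t)=A_j{\bf x}^{(j)}(t-1)+B_j\psi(t)$, where $A_j$ is the connectivity matrix of \cite{GHLO16}. The state ${\bf X}(t)$ of the array is the concatenation of the ${\bf x}^{(j)}(t)$.

\medskip
\noindent{\bf Hypotheses.} The following are assumed throughout.
\begin{description}
\item[(H1)] The inputs ${\bf z}(t)$ are independent and identically distributed, with finite moments of order $2R$. The $D$ monomials have a nonsingular covariance matrix.
\item[(H2)] We have $0<|\alpha_j|<1$, the pairs $(a_j,\alpha_j)$ are distinct, and $\partial_I^rf^{(j)}(x_*^{(j)},0)\ne0$ for $1\le r\le R$.
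\item[(H3)] The entries of the masks are independent and uniform on a fixed interval $[-c_0,c_0]$.
\item[(H4)] All the above data are fixed, $N\to\infty$, and $N_j/N\to\pi_j>0$. The ridge constant $\lambda=\lambda_N$ lies in $[0,1]$, and $L:=\log(N/\lambda)$. Lags are measured on a scale $M=M_N\to\infty$ such that
\[
\frac{N}{DM}\to s\in(0,\infty],\qquad \frac LM\to\kappa\in(0,\infty],
\]
where $s$ and $\kappa$ are not both infinite.
\end{description}
With $M=\min(N/D,L)$, the last requirement holds along a subsequence for any choice of $\lambda_N$. A fixed $\lambda>0$ corresponds to $M=L$, $s=\infty$, $\kappa=1$, and $\lambda=0$ corresponds to $M=N/D$, $s=1$, $\kappa=\infty$.

By {\bf (H1)} and {\bf (H2)}, $b({\bf c})$ is an invertible linear image of the vector of monomials of degrees $1,\dots,R$ in ${\bf c}$. Hence $b(0)=0$, the values of $b$ on the cube $[-c_0,c_0]^n$ span $\mathbb R^D$, and ${\rm Cov}(b_i)$ is nonsingular.

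\medskip
\noindent{\bf Memory tasks and capacity.} The state is a linear function of the vectors $\psi(t-k)$, $k\ge0$. The part of a task that is uncorrelated with all of them is never reproduced, so we only consider tasks $\sum_ky_k^\top\psi(t-k)$ with real coefficients. They include the linear tasks and, if $R\ge2$, the quadratic tasks of the experiments in \cite{GHLO16}. We identify such a task with $y=\sum y_k\zeta^k\in H^2$, so that its variance is $\|y\|^2$.

The covariance of the state with the task is $Ky$, where $K=(K_1,\dots,K_p)$ and $K_jy:=\sum_kA_j^kB_jy_k$. The covariance matrix of the state is $KK^*$. The ridge readout is therefore $(KK^*+\lambda)^{-1}Ky$, and its output is the task $Py$, where
\[
P:=K^*K(K^*K+\lambda)^{-1}.
\]
For $\lambda=0$, $P$ is the orthogonal projection onto $(\ker K)^\perp$. The capacity formula of \cite{GHLO16} becomes
\begin{equation}\label{cap}
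\cC(y)=1-\frac{\|(I-P)y\|^2}{\|y\|^2}.
\end{equation}

\section{The memory horizon of large parallel arrays with multidimensional input signals}\label{core}

We first construct the horizon and state the main theorem. The proof rests on two estimates for the tasks that are almost uncorrelated with the state. The last subsection applies the theorem to specific tasks.

\subsection{The horizon and the main theorem}

Associate to reservoir $j$ the M\"obius coordinate and the closed disc
\[
w=w^{(j)}(\zeta):=\frac{a_j\zeta}{\zeta-\Phi_j},\qquad \zeta=\frac{\Phi_jw}{w-a_j},\qquad \Delta_j:=\{\zeta:|w^{(j)}(\zeta)|\ge1\}.
\]
The real segment with endpoints $\alpha_j(1-a_j)/(1+a_j)$ and $\alpha_j$ is a diameter of $\Delta_j$. The discs are thus distinct, lie in $\D$, and avoid the imaginary axis. We call their boundaries the {\bf spectral circles}. Put $\Delta:=\bigcup\Delta_j$, and fix $r_0<1$ with $\Delta\subset\{|\zeta|<r_0\}$.

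Let $\sigma_j$ be the probability measure on $\partial\Delta_j$ that is uniform in the coordinate $w^{(j)}$. It is the harmonic measure of $\Delta_j$ at $\Phi_j$. Let $U$ be the continuous function on $\overline\D$ that equals $1$ on $\Delta$, vanishes on $\T$, and is harmonic elsewhere. For a single disc, written as $\Delta_j=\{|\zeta-\zeta_j|\le r_j|1-\zeta_j\zeta|\}$ with $\zeta_j$ real, this function is
\begin{equation}\label{onedisc}
U_j=\min\big(1,\ \cG(\cdot,\zeta_j)/\log(1/r_j)\big).
\end{equation}

For finite $s$ let $\sigma:=s\sum_j\pi_j\sigma_j$. A measure $\nu$ is {\bf admissible} if $0\le\nu\le\sigma$ and $G\nu\le\kappa/2$. The first constraint expresses the supply of neurons and the second the precision of the readout.

\begin{lemma}\label{obstacle}
There is a unique admissible measure $\nu$ whose potential dominates those of all admissible measures. If $\kappa\ge2\max G\sigma$, then $\nu=\sigma$. If $s/\kappa$ exceeds a constant that depends on the discs and on the $\pi_j$, then $G\nu=\kappa U/2$.
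\end{lemma}

\begin{proof}
The second statement is clear, so let $\kappa<\infty$. The map $\zeta\mapsto\cG(\zeta,\cdot)$ is continuous from $\overline\D$ to $L^1(\sigma)$. Potentials of measures $0\le\nu\le\sigma$ are therefore continuous, and they converge uniformly when the measures converge weakly. Hence $\int(G\nu-\kappa)\,d\nu$ attains its minimum over these measures at some $\nu$. The first variation shows that $\nu=0$ on $\{G\nu>\kappa/2\}$ and $\nu=\sigma$ on $\Omega:=\{G\nu<\kappa/2\}\cap\D$. The first property and the maximum principle give $G\nu\le\kappa/2$.

If $\nu'$ is admissible, then $G\nu-G\nu'$ is superharmonic in $\Omega$ and nonnegative on $\overline\D\setminus\Omega$. It is thus nonnegative everywhere. Uniqueness holds because a potential determines its measure.

Finally, $U_j$ is the potential of a measure with bounded density with respect to $\sigma_j$. For large $s/\kappa$, each $\kappa U_j/2$ is then an admissible potential. It follows that $G\nu=\kappa/2$ on $\Delta$, and so $G\nu=\kappa U/2$.
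\end{proof}

If $s=\infty$, we define $\nu$ by using any finite $s$ so large that $G\nu=\kappa U/2$. In all cases we set $u:=G\nu$ and define the {\bf memory horizon} by
\begin{equation}\label{horizon}
\Lambda(\omega):=\int\cP(\mu,\omega)\,d\nu(\mu),\qquad\text{so that}\qquad u(e^{-t+i\omega})=t\Lambda(\omega)+O(t^2)\quad(t\to0).
\end{equation}
The function $\Lambda$ is positive, even, and real analytic. It is not constant. Otherwise $u$ would equal $\Lambda\log(1/|\zeta|)$ near $\T$, and by continuation along the imaginary axis it would be unbounded near $0$. The level sets of $\Lambda$ are therefore finite.

Let $\Pi_x$ be the projection of $H^2$ onto the lags $k<xM$. For a real function $\varphi\in C^1(\T)$, let $T_\varphi y$ be the projection of $\varphi y$ onto $H^2$. This operator filters the sequence $(y_k)$ with the frequency window $\varphi$.

\begin{theorem}\label{main}
Under {\bf (H1)}--{\bf (H4)}, almost surely, the following hold for all $x\ge0$ and all real $\varphi\in C^1(\T)$.
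\begin{description}
\item[(i)] If $x<\Lambda$ on $\supp\varphi$, then $\|(I-P)T_\varphi\Pi_x\|\to0$.
\item[(ii)] If $x>\Lambda$ on $\supp\varphi$, then $\|PT_\varphi(I-\Pi_x)\|\to0$.
\end{description}
If $s=\infty$, part {\bf (ii)} holds for every sequence of masks with entries in $[-c_0,c_0]$.
\end{theorem}

The limit depends on the kernels only through the $\alpha_j$, and on $n$ and $R$ only through $D$. Lemma~\ref{obstacle} gives two explicit regimes:
\begin{equation}\label{explicit}
\Lambda=s\sum_j\pi_j\cP(\Phi_j,\cdot)\quad\text{for large }\kappa/s,\qquad
\Lambda=\frac\kappa2\,|\nabla U|\ \text{ on }\T\quad\text{for small }\kappa/s .
\end{equation}

\subsection{The spectrum of one reservoir and the effect of a random mask}

In this subsection we fix a reservoir and omit its index from $a$, $\Phi$, and $w$. Define
\[
\chi(w):=w^{N_j-1}(w-a)-\Phi,\qquad \beta(w):=\sum_{m=1}^{N_j}b_mw^{N_j-m}.
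\]
By (\ref{model}), the vector $v=(\zeta-A_j)^{-1}B_je$ satisfies $v_i=wv_{i-1}+b_i^\top e/(\zeta-\Phi)$, with $v_0=v_{N_j}/\zeta$. Solving this recursion and using Cauchy's formula, we obtain for $g\in H^2$
\begin{equation}\label{contour}
(K_jg)_i=\frac1{2\pi{\rm i}}\oint\Big[\sum_{l=0}^{i-1}w^lb_{i-l}+\frac{w^i\beta(w)}{\zeta-w^{N_j}}\Big]^\top g(\zeta)\,\frac{d\zeta}{\zeta-\Phi},
\end{equation}
where the contour lies in $\D$ and surrounds the spectrum of $A_j$.

\begin{lemma}\label{spectrum}
For large $N$, the roots $w_i$ of $\chi$ are simple and satisfy $1-C/N\le|w_i|<1$. The eigenvalues of $A_j$ are $\mu_i=w_i^{N_j}=\Phi w_i/(w_i-a)$, and their empirical distribution tends to $\sigma_j$. The matrix $(w_i^m)_{i,m}$ and its inverse have norm at most $N^C$. For every mask and every $g\in H^2$,
\begin{equation}\label{modes}
N^{-C}\sum_i|\beta(w_i)^\top g(\mu_i)|^2\le|K_jg|^2\le N^C\sum_i|\beta(w_i)^\top g(\mu_i)|^2 .
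\end{equation}
\end{lemma}

\begin{proof}
For $|w|\ge1$ we have $|w^{N_j-1}(w-a)|\ge1-a>|\Phi|$. Hence $|w_i|<1$, and then $|w_i|^{N_j-1}\ge|\Phi|/2$. Since $\chi'(w)=w^{N_j-2}(N_j(w-a)+a)$, we get $|\chi'(w_i)|\ge cN$. For $|w|>1$ we have $N_j^{-1}\log|\chi(w)|\to\log|w|$, so the roots become uniformly distributed on $\T$.

Substitution in (\ref{model}) shows that $(w_i^m)_{m=1}^{N_j}$ is an eigenvector with eigenvalue $\mu_i$. The coefficients of $\chi(w)/(w-w_i)$ have modulus at most $2$. The Lagrange polynomials of the $w_i$ thus have coefficients $O(1/N)$, which bounds the inverse matrix. Finally, taking residues in (\ref{contour}) gives
\[
K_jg=\sum_i\frac{\beta(w_i)^\top g(\mu_i)}{(\mu_i-\Phi)\big(1-N_jw_i^{N_j-1}w'(\mu_i)\big)}\,(w_i^m)_{m=1}^{N_j}.
\]
The moduli of the denominators lie between $cN$ and $CN$, and (\ref{modes}) follows.
\end{proof}

We use the inequality of Brudnyi and Ganzburg \cite{BGz}. If $V\subset\mathbb R^m$ is a convex body, $E\subset V$ has positive volume, and $F$ is a real polynomial of degree at most $d$, then
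\[
\sup_V|F|\le\big(4m\,{\rm vol}\,V/{\rm vol}\,E\big)^d\sup_E|F| .
\]

\begin{lemma}\label{masks}
Almost surely, for all large $N$ and each reservoir, the following hold.
\begin{description}
\item[(i)] If $D(\ell+\lceil\sqrt\ell\,\rceil)\le N_j$, then every $\mathbb C^D$-valued polynomial $Q$ of degree less than $\ell$ satisfies
\[
\max_\T|Q|\le N^{C\sqrt\ell}\max_i|\beta(w_i)^\top Q(w_i)| .
\]
\item[(ii)] If $\ell\le N^{3/8}$, then $\sum_{i=\ell}^{N_j}\big|\sum_{l<\ell}b_{i-l}^\top q_l\big|^2\ge cN\sum_{l<\ell}|q_l|^2$ for all $q_0,\dots,q_{\ell-1}\in\mathbb C^D$.
\end{description}
\end{lemma}

\begin{proof}
{\bf (i)} Let $k:=\lceil\sqrt\ell\,\rceil$ and $\ell':=\ell+k$. Let $\mathcal M$ send a vector polynomial $Q$ of degree less than $\ell'$ to the first $D\ell'$ coefficients of $\beta^\top Q$ modulo $\chi$. This is a real square matrix, and $\det\mathcal M$ is a polynomial of degree at most $RD\ell'$ in the mask. By Lemma~\ref{spectrum},
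\begin{equation}\label{Mbound}
|\mathcal MQ|\le N^C\max_i|\beta(w_i)^\top Q(w_i)|,\qquad\text{and hence}\qquad\|\mathcal M\|\le N^C .
\end{equation}
Fix points ${\bf v}_1,\dots,{\bf v}_D$ of the cube such that the $b({\bf v}_r)$ form a basis. Since $b(0)=0$, there is a mask with at most $D$ nonzero rows for which $\beta(w)=\sum_rb({\bf v}_r)w^{(r-1)\ell'}$. For this mask no reduction modulo $\chi$ occurs, and
\[
|\det\mathcal M|=|\det(b({\bf v}_1),\dots,b({\bf v}_D))|^{\ell'}\ge c^{\ell}.
\]
By the Brudnyi--Ganzburg inequality, a random mask satisfies $|\det\mathcal M|\ge N^{-C\ell}$ except with probability $N^{-3}$. A union bound and the Borel--Cantelli lemma give this for all $\ell$ and all large $N$.

Now let $\deg Q<\ell$, $\max_\T|Q|=1$, and $\delta:=\max_i|\beta(w_i)^\top Q(w_i)|$. By Bernstein's inequality, $|Q|\ge1/2$ on an arc of length $1/N$. Let $q$ be a scalar polynomial of degree less than $k$. Lagrange interpolation at $k$ equally spaced points of that arc gives $\max_\T|qQ|\ge N^{-Ck}\max_\T|q|$. On the other hand, (\ref{Mbound}) gives $|\mathcal M(qQ)|\le N^C\delta\max_\T|q|$. The products $qQ$ form a space of dimension $k$, so $k$ singular values of $\mathcal M$ are at most $N^{Ck}\delta$. Consequently $N^{-C\ell}\le(N^{Ck}\delta)^kN^{C\ell}$, and $\delta\ge N^{-C\sqrt\ell}$.

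{\bf (ii)} Let $S$ be the $D\ell\times D\ell$ matrix of the quadratic form on the left, divided by $N$. The $b_i$ are independent, so ${\rm E}[S]\ge c\,I_\ell\otimes{\rm Cov}(b_1)$. Changing one row of the mask changes an entry of $S$ by at most $C/N$. By the bounded differences inequality \cite{BLM}, that entry deviates from its mean by more than $N^{-2/5}$ with probability at most $2e^{-cN^{1/5}}$. Almost surely, for large $N$, we thus have $\|S-{\rm E}[S]\|\le DN^{3/8-2/5}$ for all $\ell\le N^{3/8}$.
\end{proof}

From now on we assume that the conclusions of Lemma~\ref{masks} hold.

\subsection{Tasks that are almost uncorrelated with the state}

The first proposition says that such tasks are exponentially small inside the disc. The second provides a large shift-invariant space of them.

\begin{proposition}\label{decay}
Let $g=g_N\in H^2$ satisfy $\|g\|\le1$ and $|Kg|^2\le\lambda$. Then $|g|\le e^{-Mu+o(M)}$ on $|\zeta|=r_0$, uniformly in $g$.
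\end{proposition}

\begin{proof}
It suffices to consider an arbitrary sequence $g_N\neq0$, and to treat separately the two cases below. We work on the disc $\Omega_M:=\{|\zeta|\le1-1/M\}$, where $|g|\le\sqrt M$. On its boundary, $M^{-1}\log|g|+u\le o(1)$.

\medskip
\noindent{\bf The case $M<N^{1/3}$.} Here $s=\infty$ and $\kappa<\infty$. Fix a reservoir, and put
\[
\rho:=\max_{|\zeta|=r_0}|w(\zeta)|<1,\qquad q_l:=\frac1{2\pi{\rm i}}\oint_{|\zeta|=r_0}w^lg(\zeta)\frac{d\zeta}{\zeta-\Phi}.
\]
Then $|q_l|\le C\rho^l$. Since $d\zeta/(\zeta-\Phi)=-dw/(w-a)$, we have $g=(w-a)\sum_{l\ge0}q_lw^{-l-1}$ on $|w|=1$. Choose $\ell=O(M)$ with $\rho^\ell\le e^{-L}$. For $i\ge\ell$, formula (\ref{contour}) gives
\[
(K_jg)_i=\sum_{l<\ell}b_{i-l}^\top q_l+O(e^{-L}).
\]
As $\lambda=Ne^{-L}$, Lemma~\ref{masks}{\bf (ii)} yields $\sum_{l<\ell}|q_l|^2\le Ce^{-L}$. Hence $|g|\le C\sqrt\ell\,e^{-L/2}$ on $\partial\Delta_j$. The function $M^{-1}\log|g|+u$ is therefore at most $o(1)$ on all the spectral circles. It is subharmonic off these circles, and the maximum principle gives the result.

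\medskip
\noindent{\bf The case $M\ge N^{1/3}$.} If $s=\infty$, replace $s$ by the finite value used to define $\nu$. Put $s_j:=s\pi_j$, so that $\liminf N_j/(DM)\ge s_j$. Only finitely many points belong to two spectral circles. For small $\varepsilon>0$, let $\nu'$ be the restriction of $(1-2\varepsilon)\nu$ to the complement of the $\varepsilon$-neighborhood of those points. As $\varepsilon\to0$, $G\nu'\to u$ uniformly on $|\zeta|=r_0$. It is thus enough to prove, for fixed $\varepsilon$, that
\[
m_N:=\max_{\Omega_M}\big(M^{-1}\log|g|+G\nu'\big)\qquad\text{satisfies}\qquad\limsup m_N\le0 .
\]
Suppose instead that $m_N\ge c$ along a subsequence. By the maximum principle, $m_N$ is attained at a point of $\supp\nu'$. We may assume that these points converge, and their limit lies on exactly one circle $\partial\Delta_j$. In the coordinate $w$ of that reservoir, denote the points and their limit by $\hat w_N\to\hat w\in\T$.

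Near $\hat w$, consider the continuous function
\[
V:=G\nu'+(1-\varepsilon)s_j\log^+|w| .
\]
Its Laplacian divided by $2\pi$ is $(1-\varepsilon)s_j\sigma_j-\nu'\ge\varepsilon s_j\sigma_j$. Thus $V$ is subharmonic, and it is not harmonic in any neighborhood of $\hat w$. Let $E$ be a small closed disc centered at $\hat w$, and let $v$ be the harmonic extension to $E$ of $V|_{\partial E}$. Then $3\eta:=v(\hat w)-V(\hat w)>0$. Since $V(\hat w)\le(1-2\varepsilon)\kappa/2$, we can take $E$ so small that $v\le(1-\varepsilon)\kappa/2$ on $E$.

Choose $H$ holomorphic in the interior of $E$ with real part $v$, and set
\[
F:=g\,e^{M(H-m_N)},\qquad \ell:=\lceil(1-\varepsilon)s_jM\rceil .
\]
The definition of $m_N$ gives, for large $N$,
\begin{equation}\label{Fbounds}
|F(w)|\le e^{M(v-V)(w)}\max(1,|w|)^\ell,\qquad |F(\hat w_N)|=e^{M(v-V)(\hat w_N)}\ge e^{2\eta M}.
\end{equation}
At the roots $w_i$ interior to $E$, (\ref{modes}) gives $|\beta(w_i)^\top F(w_i)|\le N^Ce^{-L/2+M\max_Ev}$. This is at most $1$ for large $N$, because $\log N=o(M)$.

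We now replace $F$ by a polynomial. In a fixed annulus along $\partial E$ we have $v-V\le\eta$. Choose in this annulus a circle $\gamma$ centered at $\hat w$ that stays at distance at least $N^{-2}$ from the $w_i$ and from the $\ell$th roots of unity. This is possible since there are at most $2N$ such points. On $\gamma$ we then have $|t^\ell-1|\ge cN^{-2}\max(1,|t|)^\ell$. Define
\[
Q(w):=\frac1{2\pi{\rm i}}\oint_\gamma\frac{t^\ell-w^\ell}{t-w}\,\frac{F(t)}{t^\ell-1}\,dt .
\]
This polynomial has degree less than $\ell$. Writing $t^\ell-w^\ell=(t^\ell-1)-(w^\ell-1)$, we find for $w\notin\gamma$
\[
Q(w)={\bf 1}_{{\rm int}\,\gamma}(w)F(w)-\frac{w^\ell-1}{2\pi{\rm i}}\oint_\gamma\frac{F(t)\,dt}{(t^\ell-1)(t-w)} .
\]
By (\ref{Fbounds}), the last term is at most $CN^4e^{\eta M}$ at $\hat w_N$ and at every $w_i$. Since $|\beta(w_i)|\le CN$, we get $|\beta(w_i)^\top Q(w_i)|\le CN^5e^{\eta M}$ for all $i$. Lemma~\ref{masks}{\bf (i)} applies to this $\ell$, and $\sqrt\ell\log N=o(M)$. Hence $|Q(\hat w_N)|\le e^{\eta M+o(M)}$, and the same bound holds for $|F(\hat w_N)|$. This contradicts (\ref{Fbounds}).
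\end{proof}

We call a rational $D\times D$ matrix function {\bf inner} if it is holomorphic on $\overline\D$ and unitary on $\T$.

\begin{proposition}\label{inner}
For each $\delta>0$ and all large $N$ there is an inner function $\Theta$, invertible on $r_0\le|\zeta|\le1$, such that
\[
\|\Theta^{-1}\|\le e^{(1+\delta)Mu}\quad\text{on }r_0\le|\zeta|\le1,\qquad\quad\|P|_{\Theta H^2}\|\to0 .
\]
If $s=\infty$, this holds for all masks with entries in $[-c_0,c_0]$.
\end{proposition}

\begin{proof}
The function $\log\|\Theta^{-1}\|$ is subharmonic wherever $\Theta$ is invertible, and it vanishes on $\T$. It is therefore enough to check the first bound on $|\zeta|=r_0$. For the second we use $\|Pg\|^2\le\langle Pg,g\rangle\le|Kg|^2/\lambda$ when $\lambda>0$.

\medskip
\noindent{\bf The case $s=\infty$.} Let $\Theta$ be the identity matrix times a scalar Blaschke product $B$. Place the zeros of $B$ on the spectral circles, so that their counting measure divided by $M$ tends to $(1+\delta/2)\nu$. Then $-M^{-1}\log|B|\to(1+\delta/2)u$ uniformly on $|\zeta|=r_0$, which gives the first bound.

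Since $u=\kappa/2$ on $\Delta$, we can fix $\rho<1$ such that each circle $\{|w^{(j)}|=\rho\}$ surrounds $\Delta_j$ in $\D$ and $(1+\delta/2)u>\kappa/2$ on it. The Green function is lower semicontinuous, so $|B|\le e^{-(\kappa/2+c)M}$ on these circles for large $N$. On the $j$th circle the bracket in (\ref{contour}) is bounded, and the eigenvalues of $A_j$ lie inside it. Hence $|K(Bg)|^2\le CNe^{-(\kappa+2c)M}\|g\|^2=o(\lambda)\|g\|^2$.

\medskip
\noindent{\bf The case $s<\infty$.} Now $M$ is of order $N$. Label the eigenvalues of the whole array by $i=1,\dots,N$. Write $\beta_i$ for the corresponding vector $\beta(w_i)$, and define $v_i\in H^2$ by $\langle g,v_i\rangle=\beta_i^\top g(\mu_i)$. Let $C_1$ be the constant in (\ref{modes}), and put $\lambda':=\lambda N^{-C_1-2}$.

If $\lambda>0$, choose a set $J$ of labels that maximizes $(\lambda')^{-|J|}\det(\langle v_i,v_k\rangle)_{i,k\in J}$. The empty set has value $1$, so the chosen vectors are independent. Comparing $J$ with the sets obtained by adding or removing one label, we get
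\begin{equation}\label{maxvol}
{\rm dist}\big(v_i,{\rm span}\{v_k\}_{k\in J}\big)^2\le\lambda'\ \ (i\notin J),\qquad
{\rm dist}\big(v_i,{\rm span}\{v_k\}_{k\in J\setminus\{i\}}\big)^2\ge\lambda'\ \ (i\in J).
\end{equation}
If $\lambda=0$, let $J$ label a maximal independent subfamily. In both cases, let $\mathcal N$ be the orthogonal complement of $\{v_i\}_{i\in J}$. By (\ref{modes}), $|Kg|^2\le\lambda\|g\|^2/N$ on $\mathcal N$, so $\|P|_{\mathcal N}\|\to0$.

We have $\mathcal N=\Theta H^2$, where $\Theta$ is inner and $\det\Theta$ is the Blaschke product with zeros $\mu_i$, $i\in J$. To see this, impose the conditions one at a time. On a space $\Theta_0H^2$, a new condition on $\Theta_0g$ reads $e^*g(\mu_i)=0$ for a unit vector $e$. It is enforced by multiplying $\Theta_0$ on the right by the Blaschke--Potapov factor $I-ee^*+\frac{\zeta-\mu_i}{1-\bar\mu_i\zeta}ee^*$.

Thus $-\log|\det\Theta|=DM\,G\nu_N$, where $\nu_N:=(DM)^{-1}\sum_{i\in J}\delta_{\mu_i}$. By Lemma~\ref{spectrum}, every limit point $\nu_\infty$ of $\nu_N$ satisfies $\nu_\infty\le\sigma$. We claim that $\nu_\infty$ is admissible, which needs proof only if $\kappa<\infty$.

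Fix $\zeta_0\in\D$ off the spectral circles, and let $e$ be a unit vector. By (\ref{maxvol}), the basis dual to $\{v_i\}_{i\in J}$ has norms at most $(\lambda')^{-1/2}$. So there is $q\in H^2$ with
\[
\|q\|\le N^C\lambda^{-1/2},\qquad\langle q,v_i\rangle=-\frac{\beta_i^\top e}{\mu_i-\zeta_0}\quad(i\in J).
\]
The function $e+(\zeta-\zeta_0)q$ belongs to $\mathcal N$. It therefore equals $\Theta\tilde g$, with $\|\tilde g\|\le N^C\lambda^{-1/2}$ and $\tilde g(\zeta_0)=\Theta(\zeta_0)^{-1}e$. It follows that
\[
G\nu_N(\zeta_0)\le M^{-1}\log\|\Theta(\zeta_0)^{-1}\|\le\kappa/2+o(1).
\]
Hence $G\nu_\infty\le\kappa/2$ off the circles, and everywhere by continuity. This proves the claim.

Lemma~\ref{obstacle} now gives $G\nu_\infty\le u$, so $|\det\Theta|\ge e^{-DMu-o(M)}$ on $|\zeta|=r_0$. Proposition~\ref{decay}, applied to the columns of $\Theta$, gives $\|\Theta\|\le e^{-Mu+o(M)}$ on the same circle. Therefore $\|\Theta^{-1}\|\le\|\Theta\|^{D-1}/|\det\Theta|\le e^{Mu+o(M)}$ there.
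\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Both parts use the following observation. Let $F$ be holomorphic in $e^{-t_0}\le|\zeta|<1$, with boundary values on $\T$ attained in $L^1$. Then
\begin{equation}\label{osc}
\int_{\supp\varphi}|F(e^{-t+i\omega})|\,d\omega\le Ce^{-cMt}\ \text{ for }0<t\le t_0\qquad\Longrightarrow\qquad\int\varphi F(e^{i\omega})\,d\omega=O(1/M).
\end{equation}
Indeed, let $\mathcal I(t):=\int\varphi F(e^{-t+i\omega})\,d\omega$. The Cauchy--Riemann equations and an integration by parts give $|\mathcal I'(t)|=|\int\varphi'F\,d\omega|\le Ce^{-cMt}$. Integrating from $0$ to $t_0$ proves (\ref{osc}).

Put $k:=\lceil xM\rceil$.

\medskip
\noindent{\bf (i)} Let $y$ and $q$ be unit vectors with $y=\Pi_xy$, and set $g:=(I-P)q$. By the spectral theorem, $\|g\|\le1$ and $|Kg|^2\le\lambda$. Fix a small $\delta>0$. The function $|g|^2e^{2(1-\delta)Mu}$ is subharmonic in $r_0\le|\zeta|<1$, so its circular means are convex in $\log|\zeta|$. For large $N$ they are at most $1$ at radius $r_0$, by Proposition~\ref{decay}. They tend to $\|g\|^2\le1$ at radius $1$. Hence they are all at most $1$.

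Let $\tilde y:=\sum_{l<k}\bar y_l\zeta^{k-l}$, which has norm $1$, and $F:=\zeta^{-k}\tilde y^\top g$. Then
\[
\langle q,(I-P)T_\varphi y\rangle=\frac1{2\pi}\int\varphi F\,d\omega .
\]
By (\ref{horizon}) we can choose $\delta$ and $t_0$ such that $(1-\delta)u(e^{-t+i\omega})\ge(x+c)t$ for $\omega\in\supp\varphi$ and $t\le t_0$. The Cauchy--Schwarz inequality then gives the hypothesis of (\ref{osc}), uniformly in $y$ and $q$.

\medskip
\noindent{\bf (ii)} Choose $\delta$ and $t_0$ such that $(1+\delta)u(e^{-t+i\omega})\le(x-c)t$ for $\omega\in\supp\varphi$ and $t\le t_0$. Take $\Theta$ from Proposition~\ref{inner}. Let $y=\zeta^ky'$ with $\|y'\|=1$, and let $v$ be a unit vector of $H^2$ orthogonal to $\Theta H^2$. On $\T$, the function $\Theta^*v$ is orthogonal to $H^2$. Thus $v^*=q^\top\Theta^{-1}$ on $\T$ for a unit vector $q\in H^2$, and
\[
\langle T_\varphi y,v\rangle=\frac1{2\pi}\int\varphi F\,d\omega,\qquad F:=\zeta^kq^\top\Theta^{-1}y' .
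\]
For $\omega\in\supp\varphi$ we have $|F|\le e^{-cMt}|q||y'|$, so (\ref{osc}) applies. The vector $T_\varphi y$ is therefore within $O(1/M)$ of $\Theta H^2$, where $P$ tends to zero in norm. \hfill$\blacksquare$

\subsection{Limiting capacities for linear and nonlinear memory tasks}

A unit vector $e\in\mathbb R^D$ specifies a normalized polynomial of the input, such as a linear form or a centered square. For $\varepsilon\in(0,1)$, the {\bf depth of recall} $k_\varepsilon$ is the largest integer $k$ such that every nonzero task supported on the lags $0,\dots,k-1$ has capacity at least $1-\varepsilon$.

\begin{corollary}\label{tasks}
Assume {\bf (H1)}--{\bf (H4)}, and fix $e$, $\varepsilon$, and $h>0$. Almost surely with respect to the masks:
\begin{description}
\item[(i)] If $k/M\to x<\infty$, then $\cC(\zeta^ke)\to m(x):=\frac1{2\pi}{\rm Leb}\{\omega:\Lambda(\omega)>x\}$.
\item[(ii)] The sum task $\sum_{k<hM}\zeta^ke$ has limiting capacity $\min(1,\Lambda(0)/h)$.
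\item[(iii)] Let the weights $q_k$ be independent and identically distributed, bounded, centered, nondegenerate, and independent of the masks. The capacity of $\sum_{k<hM}q_k\zeta^ke$ tends in probability to $\frac1{2\pi}\int\min(1,\Lambda(\omega)/h)\,d\omega$.
\item[(iv)] $k_\varepsilon/M\to\min\Lambda$.
\end{description}
\end{corollary}

\begin{proof}
{\bf (i)} If $x<\min\Lambda$, apply Theorem~\ref{main}{\bf (i)} with $\varphi=1$. Otherwise $k\to\infty$. Take $C^1$ windows $\varphi_1,\varphi_2$ supported in $\{\Lambda>x\}$ and $\{\Lambda<x\}$, with $\|1-\varphi_1-\varphi_2\|_{L^2}\le\delta$. Apply the theorem at levels slightly above and slightly below $x$. For $y=\zeta^ke$ it gives $(I-P)y=T_{\varphi_2}y+O(\delta)+o(1)$. Moreover $\|T_{\varphi_2}y\|^2\to\frac1{2\pi}\int\varphi_2^2=1-m(x)+O(\delta)$. Use (\ref{cap}) and let $\delta\to0$.

{\bf (ii)} Cut the task into three pieces $y'+y''+y'''$ at the lags $(\Lambda(0)-\delta)M$ and $(\Lambda(0)+\delta)M$. Let $\varphi$ equal $1$ near $\omega=0$ and be supported where $|\Lambda-\Lambda(0)|<\delta$. Each piece is a geometric sum, bounded by $2/|1-e^{i\omega}|$, so $T_\varphi$ changes it by $O(1)$ in norm. The theorem gives $(I-P)y=y'''+O(\sqrt{\delta M})+o(\sqrt M)$, and the claim follows.

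{\bf (iii)} The quantities $\|(I-P)y\|^2$ and $\|y\|^2$ are quadratic forms in the $q_k$, with matrices of norm at most $1$ and size $O(M)$. Their variances are thus $O(M)$. By {\bf (i)} and dominated convergence, the ratio of their means tends to $1-h^{-1}\int_0^hm(x)\,dx$. Finally, $\int_0^hm=\frac1{2\pi}\int\min(\Lambda,h)\,d\omega$.

{\bf (iv)} The lower bound is Theorem~\ref{main}{\bf (i)} with $\varphi=1$. For the upper bound let $\min\Lambda<x'<x$, and take an even window $\varphi\ne0$ supported in $\{\Lambda<x'\}$. The task $y:=T_\varphi\zeta^{\lceil x'M\rceil}e$ has norm bounded away from zero, and $(I-\Pi_x)y\to0$. Theorem~\ref{main}{\bf (ii)} gives $Py\to0$. Hence $\cC(\Pi_xy)\to0$.
\end{proof}

For one reservoir, in either regime of (\ref{explicit}), the horizon has the form $\Lambda=\Lambda_0\cP(\rho,\cdot)$. Here $(\Lambda_0,\rho)=(s,\Phi_1)$ in the first regime and $(\Lambda_0,\rho)=(\kappa/(2\log(1/r_1)),\zeta_1)$ in the second. The memory curve then equals $1$ up to $x=\Lambda_0\frac{1-|\rho|}{1+|\rho|}$ and vanishes beyond $x=\Lambda_0\frac{1+|\rho|}{1-|\rho|}$. In between,
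\[
m(x)=\frac1\pi\arccos\frac{1+\rho^2-\Lambda_0(1-\rho^2)/x}{2|\rho|}.
\]

\section{Robustness and gain of the parallel architecture}\label{parallel}

We now compare architectures with the same number of neurons and the same ridge constant.

\medskip
\noindent{\bf Robustness with respect to the choice of parameters.} The tasks in Corollary~\ref{tasks}{\bf (ii)} and {\bf (iii)} are the long-lag versions of those in the two robustness experiments of \cite{GHLO16}. The range $d_j\le1$ below is also taken from those experiments.

\begin{theorem}\label{robust}
Assume {\bf (H1)}--{\bf (H4)}.
\begin{description}
\item[(i)] Let $\Lambda_j$ be the horizon that reservoir $j$ would have alone with all $N$ neurons. If $s<\infty$, then $\Lambda\ge\sum_j\pi_j\Lambda_j$ at every frequency, with equality when $\kappa=\infty$. If $s=\infty$, then $\Lambda\ge\max_j\Lambda_j$.
\item[(ii)] Let $M=N/D$ and $\pi_j=1/p$, and fix $\kappa\in(0,\infty]$. Draw the pairs $(d_j,\alpha_j)$ independently from an atomless distribution on $\{0<d\le1,\ 0<|\alpha|<1\}$. Let $\cC_p$ be the limiting capacity in Corollary~\ref{tasks}{\bf (ii)}, or the one in {\bf (iii)}. Then
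\[
{\rm E}[\cC_{p+1}]\ge{\rm E}[\cC_p],\qquad{\rm var}(\cC_p)\le\frac{9}{4h^2p}.
\]
\end{description}
\end{theorem}

\begin{proof}
Fix $\kappa$, and write $\Lambda[\sigma]$ for the horizon with constraint $\sigma$. Enlarging $\sigma$ enlarges the admissible set. A convex combination of measures admissible for several constraints is admissible for the same combination of the constraints. By Lemma~\ref{obstacle} and (\ref{horizon}), $\Lambda[\sigma](\omega)$ is therefore nondecreasing and concave in $\sigma$. Together with (\ref{explicit}) and $U\ge U_j$, this proves {\bf (i)}.

In {\bf (ii)}, $\cC_p$ is a nondecreasing concave functional of $\Lambda$, and hence a concave functional of $\sigma=p^{-1}\sum_j\sigma_j$. The constraint for $p+1$ reservoirs is the average of the $p+1$ constraints obtained by leaving one reservoir out and renormalizing. Each of these has the distribution of the constraint for $p$ reservoirs. Taking expectations gives the first inequality.

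Next let $\sigma':=\sigma-\sigma_j/p$. The extremal measure for $\sigma$ is the sum of a measure admissible for $\sigma'$ and a measure at most $\sigma_j/p$. Hence
\[
\Lambda[\sigma']\le\Lambda[\sigma]\le\Lambda[\sigma']+\cP(\Phi_j,\cdot)/p .
\]
Since $d_j\le1$, we have $|\Phi_j|<1/2$ and $\cP(\Phi_j,\cdot)\le3$. As the $j$th pair varies, $\cC_p$ thus stays in an interval of length $3/(hp)$. The Efron--Stein inequality \cite{BLM} gives the variance bound.
\end{proof}

\noindent{\bf The largest gain in depth of recall.} Suppose that $L=o(N)$, as happens for every fixed $\lambda>0$, and take $M=L$. By Corollary~\ref{tasks}{\bf (iv)} and (\ref{explicit}), almost surely
\[
\frac{k_\varepsilon}{\log(N/\lambda)}\longrightarrow\mathcal D:=\frac12\min_\T|\nabla U| .
\]
The constant $\mathcal D$ depends only on the union of the discs. It does not depend on $\varepsilon$, $n$, $R$, or the $\pi_j$. By the last sentence of Theorem~\ref{main}, no sequence of masks with bounded entries gives a larger upper limit.

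\begin{theorem}\label{gain}
Assume {\bf (H1)}--{\bf (H4)} with $\log(N/\lambda)=o(N)$. Take suprema over the pairs $(a_j,\alpha_j)$ allowed by {\bf (H2)}.
\begin{description}
\item[(i)] For single reservoirs $\sup\mathcal D=1/4$. The supremum is the same for arrays in which all the $\alpha_j$ have the same sign.
\item[(ii)] For arrays of any fixed size $p\ge2$,
\[
\sup\mathcal D=\frac{\Gamma(1/4)^4}{8\pi^3}=0.6966\ldots
\]
This value is approached by two reservoirs with $\alpha_1=-\alpha_2\to1$ and $d_1=d_2\to0$.
\end{description}
\end{theorem}

\begin{proof}
Each $\Delta_j$ lies in one of the two discs $O_\pm:=\{|\zeta\mp\frac12|<\frac12\}$, according to the sign of $\alpha_j$. We use the coordinate $\xi:=(1+\zeta)/(1-\zeta)$. It maps $\D$ onto $\{{\rm Re}\,\xi>0\}$, $O_+$ onto $\{{\rm Re}\,\xi>1\}$, and $O_-$ onto $\{|\xi-\frac12|<\frac12\}$. It sends $e^{i\omega}$ to $i\tau$, where $\tau:=\cot(\omega/2)$, and at that point $|d\xi/d\zeta|=(1+\tau^2)/2$.

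{\bf (i)} By symmetry, let all the $\alpha_j$ be positive. The maximum principle gives $U\le{\rm Re}\,\xi$, and so $\Lambda(\pi)\le1/4$.

Conversely, consider the disc with diameter $[1/k,1-1/k]$. It is the disc of the reservoir with $\alpha=1-1/k$ and $d=2/(k-2)$. In the coordinate $\xi$, its diameter is $[\xi_1,\xi_2]$ with $\xi_1\to1$ and $\xi_2\to\infty$ as $k\to\infty$. Put $\xi_0:=\sqrt{\xi_1\xi_2}$. By (\ref{onedisc}), its function $U$ is
\[
U_k^+=\min\Big(1,\ \log\Big|\frac{\xi_0+\xi}{\xi_0-\xi}\Big|\Big/\log\frac{\xi_0+\xi_1}{\xi_0-\xi_1}\Big)\longrightarrow\min(1,{\rm Re}\,\xi).
\]
Its horizon is smallest at $\omega=\pi$, where it equals $\big(2\xi_0\log\frac{\xi_0+\xi_1}{\xi_0-\xi_1}\big)^{-1}\to1/4$. At $\omega=0$ the horizon is $\xi_0^2$ times larger, so it tends to infinity.

{\bf (ii)} The upper half of $\D\setminus\overline{O_+\cup O_-}$ corresponds to the modular triangle
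\[
\mathcal T:=\{0<{\rm Re}\,\xi<1,\ {\rm Im}\,\xi>0,\ |\xi-\tfrac12|>\tfrac12\}.
\]
Let $U_*$ be the bounded harmonic function on $\mathcal T$ that equals $0$ on the imaginary axis and $1$ on the other two sides. For every array, $U\le U_*$ on $\mathcal T$ by the maximum principle.

We recall three classical facts \cite{Ahlfors,BB}, with $\vartheta(\xi):=\sum_{l\in\mathbb Z}e^{i\pi l^2\xi}$. The elliptic modular function $\mathsf m(\xi)$ maps $\mathcal T$ conformally onto the upper half-plane, and sends the imaginary axis to $(0,1)$. It satisfies $\mathsf m'=i\pi\,\mathsf m(1-\mathsf m)\vartheta^4$. Also, $\vartheta(i/\tau)=\sqrt\tau\,\vartheta(i\tau)$ and $\vartheta(i)^4=\Gamma(1/4)^4/(4\pi^3)$.

It follows that $U_*=\pi^{-1}\arg\big(\mathsf m/(1-\mathsf m)\big)$, whose gradient in the coordinate $\xi$ has modulus $|\vartheta|^4$. Every array therefore satisfies
\begin{equation}\label{ceiling}
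\Lambda(\omega)\le\Lambda_*(\omega):=\tfrac14(1+\tau^2)\,\vartheta(i\tau)^4,\qquad 0<\omega<\pi .
\end{equation}

We next show that $\Lambda_*$ is smallest at $\tau=1$. We have $4\Lambda_*=(\tau+\tau^{-1})\cdot\tau\vartheta(i\tau)^4$, and both factors are invariant under $\tau\mapsto1/\tau$. The first one is smallest at $\tau=1$. The derivative of the second is
\[
\vartheta(i\tau)^3\sum_{l\in\mathbb Z}(1-4\pi l^2\tau)e^{-\pi l^2\tau}.
\]
By the symmetry, this sum vanishes at $\tau=1$. Each of its terms is nondecreasing for $\tau\ge1$, because $(1-4x)e^{-x}$ increases for $x>5/4$. So the second factor is also smallest at $\tau=1$. Hence
\[
\mathcal D\le\min\Lambda_*=\Lambda_*(\pi/2)=\tfrac12\vartheta(i)^4=\frac{\Gamma(1/4)^4}{8\pi^3}.
\]

For sharpness, take the two discs with diameters $\pm[1/k,1-1/k]$. Let $U^{(k)}$ and $\Lambda^{(k)}$ be their function $U$ and their horizon. Both increase with $k$. On $\mathcal T$, the limit of $U^{(k)}$ is harmonic and at most $U_*$. Since $U^{(k)}(\zeta)\ge U_k^+(\pm\zeta)$, this limit has boundary value $1$ on the two sides that bound $O_\pm$. It has the same boundary values as $U_*$ away from the three vertices, so it equals $U_*$.

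By reflection across $\T$, we obtain $\Lambda^{(k)}\to\Lambda_*$ on $(0,\pi)$. At $\omega=0$ and $\omega=\pi$, part {\bf (i)} shows that $\Lambda^{(k)}\to\infty$. For any $x<\min\Lambda_*$, the increasing open sets $\{\Lambda^{(k)}>x\}$ thus cover $\T$, and by compactness one of them is all of $\T$. Hence $\min\Lambda^{(k)}\to\min\Lambda_*$. Adding further reservoirs can only increase $U$, so the same supremum holds for every $p\ge2$.
\end{proof}

The proof identifies the source of the gain. A reservoir with positive feedback forgets first at the frequency $\pi$, and one with negative feedback forgets first at the frequency $0$. In a pair, each compensates for the other, and in the optimal limit the weakest frequency is $\pi/2$. By (\ref{ceiling}), no choice of additional large reservoirs raises the horizon above the limit approached by such a pair, at any frequency.

The restriction to large reservoirs is needed in this argument. For example, a stable reservoir with two neurons and $\Phi=-a^2/2$ has the eigenvalues $\pm i\Phi$, which lie outside $O_+\cup O_-$. We have not determined the best constant for arrays in which the number of such short reservoirs grows with $N$.

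\end{document}
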